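# Limits of Sparse-Root Estimation for the Columns and Entries of a Precision Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimation of one column or one entry of a $p\times p$ Gaussian precision matrix $\Omega$ from $n$ observations. For a fixed, known $k>1$, the root $\Omega^{1/k}$ is assumed to have at most $d$ non-zero entries per row and eigenvalues bounded away from zero and infinity. This is the structure exploited by the $k$-root graphical lasso. When $d$ is large and $d^4\log^3p\le n\le p\le d^{O(1)}$, we determine the minimax squared error for a column up to constants. It is $d^{3/2}\sqrt{\log p}/n$ for the square root, $d^2\log\log p/n$ for the cube root, and $d^2\log p/n$ for every other root. When $p=n^b$ with $b>1$, root-$n$ estimation of an entry breaks down at $d=n^{1/3}$ for the square root and at $d=n^{1/4}$ for every other root, up to logarithmic factors.

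*Keywords:* Gaussian Graphical Model, High-dimensionality, Matrix root, Minimax lower bound.

## 1. Introduction

Many uses of a precision matrix involve only a small part of it. A column gives the regression of one variable on the others, and an entry describes one edge of the Gaussian Graphical Model. It is therefore important to know whether a guarantee for the whole matrix carries over to a prescribed column or entry.

The existing approaches can be grouped by the matrix that they assume to be sparse. In the first group, $\Omega$ itself has at most $d$ non-zero entries per row. Under bounded eigenvalues and $d\lesssim n/\log p$, lasso regressions estimate each column with squared error of order $d\log p/n$ (see Sun and Zhang 2013). Ren et al. (2015) showed that the minimax error for an entry is $n^{-1/2}+d\log p/n$ when, in addition, $p\ge d^{2+\varepsilon}$ and $n$ is at most polynomial in $p$. Root-$n$ estimation thus ends near $d=n^{1/2}$.

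In the second group, sparsity holds after a matrix transformation (see Battey 2019). Avagyan et al. (2017) introduced the $k$-root graphical lasso (r-glasso), which fits a sparse $\Omega^{1/k}$, and recommended $k=2$ on numerical grounds. Under an entrywise hypothesis on the root of the sample covariance matrix, they obtained a Frobenius rate. If the root has $d$ non-zero entries per row, that rate amounts to a squared error of $d\log p/n$ *on average* over the columns, for every $k$. Sparse square roots also arise from conservation laws in networks. For that model, Rayas et al. (2022) proved entrywise bounds under an incoherence condition, with constants that depend on absolute row sums.

In this paper, we ask whether the average rate can be improved to a rate for each column, as it can for $k=1$. In the regime described in the abstract, it cannot, for any $k>1$ and any estimator. We find the exact rates, and we locate the thresholds for root-$n$ estimation of an entry up to logarithms.

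The upper bounds also go beyond the first group of results. For integer $k$, the matrix $\Omega$ has up to $d^k$ non-zero entries per row, so those results give $d^k\log p/n$ for a column and need $d$ below about $n^{1/(2k)}$ for an entry. For non-integer $k$, the matrix $\Omega$ is generally dense.

Section 2 describes the framework, Section 3 states the results, and Section 4 concludes. Appendix A proves the upper bounds and Appendix B the lower bounds.

## 2. Sparse-root framework

We first fix the notation. For a matrix, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the spectral, Frobenius and nuclear norms. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are componentwise, and $\langle A,B\rangle=\operatorname{trace}(A^TB)$. The largest absolute row sum is $\|A\|_{\rm row}$; it bounds $\|A\|$ for symmetric $A$. We write $L=\log p$ and $\lambda=\sqrt{L/n}$.

Fix real numbers $k>1$ and $M>1$. Let $\mathcal G(d)$ be the set of symmetric $p\times p$ matrices $\Gamma$ satisfying:

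- **A1:** all eigenvalues of $\Gamma$ lie in $[1/M,M]$;
- **A2:** each row of $\Gamma$ has at most $d$ non-zero entries.

We observe $n$ independent $N(0,\Sigma)$ vectors, where $\Sigma^{-1}=\Omega=(\omega_{ij})=\Gamma^k$. The minimax risks are
$$\mathcal R_{\rm col}=\inf_{\hat w}\sup_{\Gamma\in\mathcal G(d)}E\|\hat w-\Omega e_1\|_2^2,\qquad \mathcal R_{ij}=\inf_{\hat\omega}\sup_{\Gamma\in\mathcal G(d)}E|\hat\omega-\omega_{ij}|.$$
Estimators may use $k$, $M$ and $d$.

An informal example shows what changes when $k>1$. An error $\Delta$ in the square root enters $\Omega e_1$ through $\Delta y$, where $y=\Gamma e_1$ can be spread evenly over $N\asymp d$ coordinates. A row of $\Delta$ can hide about $\sqrt N$ positive entries of size $n^{-1/2}$ among these coordinates. Such a row contributes $1/n$ to $\|\Delta y\|_2^2$, and A2 leaves room for about $d\sqrt N$ such rows. This suggests the order $d^{3/2}/n$. For other roots, $y$ can be spread over $d^2$ or more coordinates.

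Each row here poses the problem of estimating the sum of a sparse vector, which Collier et al. (2017) solved in the Gaussian sequence model. Collier and Dalalyan (2017) treat a vector-valued version. We borrow the thresholded sums and sparse priors of that literature.

## 3. Main results

Define
$$\psi_k=\begin{cases}d^{3/2}\sqrt{\log p},&k=2,\\ d^2\log\log p,&k=3,\\ d^2\log p,&\text{otherwise},\end{cases}\qquad \alpha=\begin{cases}3/2,&k=2,\\ 2,&\text{otherwise}.\end{cases}$$

**Theorem 1.** *Fix $\nu>4$. There are positive constants $c,C,d_0$, depending only on $k,M,\nu$, such that the following hold for $d\ge d_0$ and $d^4\le p\le d^\nu$.*

*(a) If $n\ge d^3L^2$, then $\mathcal R_{\rm col}\ge c\,\psi_k/n$.*

*(b) If $d^4L^3\le n\le p$, then $\mathcal R_{\rm col}\le C\psi_k/n$.*

The proof of (a) gives an error of this size with probability at least $1/2$. It applies in particular to r-glasso, however its root and penalty are selected.

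**Theorem 2.** *(a) There are constants $C_0,C$, depending only on $k,M$, such that if $p\ge2$ and $C_0d^3L^2\le n\le p$, then for all $i,j$,*
$$\mathcal R_{\rm col}\le C\frac{d^\alpha L}{n},\qquad \mathcal R_{ij}\le C\Big(\frac1{\sqrt n}+\frac{d^\alpha L}{n}\Big).$$

*(b) If $n\to\infty$, $p/n\to\infty$ and $d^\alpha/\sqrt n\to\infty$, then $\sqrt n\,\mathcal R_{ij}\to\infty$, for both diagonal and off-diagonal entries.*

For example, let $d\asymp n^a$ and $p\asymp n^b$ with $b>1$. For the square root, the rate $n^{-1/2}$ is attainable if $a<1/3$ and unattainable if $a>1/3$. For every other $k>1$, the same holds with $1/4$ in place of $1/3$.

## 4. Conclusions

In the regimes above, moving sparsity from the precision matrix to one of its roots has a polynomial cost for individual columns and entries. At a given row sparsity, this cost is smallest for the square root.

Our estimators minimize over $\mathcal G(d)$, and we do not claim that they can be computed in polynomial time. We have not determined the exact entry risk above the root-$n$ threshold, or the column risk for $n\ll d^3L^2$.

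## Appendix A. Upper bounds

In both appendices, $c$ and $C$ are positive constants depending only on $k,M$ and, for Theorem 1, on $\nu$. Put $f(x)=x^{-k}$.

Let $A,B$ be symmetric with spectra in a fixed compact subinterval of $(0,\infty)$, and let $R_A=(zI-A)^{-1}$. For $\phi$ analytic in the right half-plane, Cauchy's formula on a fixed contour gives
$$\phi(B)-\phi(A)=\phi_{A,B}[B-A],\qquad \phi_{A,B}[H]=\frac1{2\pi i}\oint\phi(z)R_BHR_A\,dz. \tag{A.1}$$
The derivative at $A$ is $\phi_A=\phi_{A,A}$. Iterating $R_B=R_A+R_A(B-A)R_B$ gives the Taylor expansion. Its remainder of order $j$ is an integral of $j$ factors $B-A$ separated by bounded resolvents.

In the eigenbases of $B$ and $A$, the map $\phi_{A,B}$ multiplies entries by divided differences of $\phi$. Hence
$$-\langle H,f_{A,B}[H]\rangle\ge c\|H\|_F^2. \tag{A.2}$$
The inverse $\mathcal T_A$ of $f_A$ is the derivative of $x^{-1/k}$ at $f(A)$. It is self-adjoint, and by (A.1) it is bounded in the spectral, Frobenius and nuclear norms.

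For a sample covariance matrix $S$ of $m$ observations, Bernstein's inequality gives
$$P\big(\sqrt m\,|\langle T,S-\Sigma\rangle|>x\|T\|_F\big)\le2e^{-c\min(x^2,\,x\sqrt m)}. \tag{A.3}$$

**Lemma 1.** *If $C_0d^3L^2\le n\le p$, there is an estimator $\hat\Gamma\in\mathcal G(d)$, using at most $n/2$ observations, such that $\|\hat\Gamma-\Gamma\|_{\rm row}\le Cd\lambda$ with probability at least $1-p^{-2}$.*

**Proof of Lemma 1:** We first describe one step of an iteration. Take a current estimate $\Gamma_0\in\mathcal G(d)$ and a number $0<\eta\le c_0/\sqrt d$, where $c_0$ is small. Put $\mathcal T=\mathcal T_{\Gamma_0}$ and compute $S$ from $\lceil Cd^2L/\eta^2\rceil$ new observations. Let $\Gamma_1$ minimize
$$\max\{\|f(\Gamma')-S\|_\infty,\ \|\mathcal T[f(\Gamma')-S]\|_\infty\}$$
over $\Gamma'\in\mathcal G(d)$. By (A.3), with probability at least $1-p^{-4}$ the value at the true $\Gamma$ is at most $\eta/(16d)$. On this event, $D=f(\Gamma_1)-\Sigma$ satisfies
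$$\|D\|_\infty,\ \|\mathcal T[D]\|_\infty\le\eta/(8d). \tag{A.4}$$

Let $\Delta_i=\Gamma_i-\Gamma$ for $i=0,1$. Split it spectrally as $\Delta_i'+\Delta_i''$, where $\Delta_i''$ carries the eigenvalues of modulus greater than $\eta$. With $\Phi_i=\|\Delta_i''\|_F^2$, we have $\|\Delta_i'\|\le\eta$ and $\eta\|\Delta_i''\|_*\le\Phi_i$.

Now consider
$$\Delta_1-\mathcal T[D]=\mathcal T(f_{\Gamma_0}-f_{\Gamma,\Gamma_1})[\Delta_1].$$
By the resolvent identity, each term of the integrand on the right contains two factors from $\{\Delta_0,\Delta_1\}$. Separate the products of two primed factors from the rest, and take real symmetric parts. This gives
$$\Delta_1=\mathcal T[D]+Q'+Q'',\qquad\|Q'\|\le C\eta^2,\qquad\|Q''\|_*\le C(\Phi_0+\Phi_1).$$

Let $\mathcal P$ set to zero all entries outside the support of $\Delta_1$, which has at most $2d$ positions per row. For symmetric $A$,
$$\|\mathcal PA\|_{\rm row}\le\min\{2d\|A\|_\infty,\ \sqrt{2d}\|A\|\}.$$
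By duality, $\|\mathcal PA\|_1\le2d\|A\|_*$ and $\|\mathcal PA\|_*\le\sqrt{2d}\|A\|_*$.

Write $\Delta_1=Z+F$, with $Z=\mathcal P(\mathcal T[D]+Q')$ and $F=\mathcal PQ''$. Then
$$\|Z\|_{\rm row}\le\eta/4+C\sqrt d\,\eta^2\le\eta/2.$$
The Hoffman–Wielandt inequality therefore gives $\Phi_1\le4\|F\|_F^2$. On the other hand, (A.2) and (A.4) give
$$c\|F\|_F^2\le-\langle F,D\rangle+\langle F,f_{\Gamma,\Gamma_1}[Z]\rangle\le\frac\eta{8d}\|F\|_1+C\eta\|F\|_*\le C\sqrt d\,\eta\,(\Phi_0+\Phi_1).$$
For small $c_0$, it follows that $\Phi_1\le\Phi_0/2$. In particular, if $\|\Delta_0\|\le\eta$, then $\Phi_0=\Phi_1=0$. In that case $F=0$ and $\|\Delta_1\|_{\rm row}\le\eta/2$.

Start from the identity and repeat the step with $\eta=c_0/\sqrt d$. Initially $\Phi\le pM^2$, and a non-zero $\Phi$ exceeds $\eta^2$. Thus $\Phi=0$ after $O(L)$ steps, which use $O(d^3L^2)\le n/4$ observations.

Next use $\eta=2^{-j}c_0/\sqrt d$ for $j=0,1,\dots$, for as long as $n/4$ further observations allow. The batch sizes grow geometrically, so the last step has $\eta\le Cd\lambda$. A union bound over the $O(L)$ steps finishes the proof. ∎

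Every column estimate below is finally projected onto the Euclidean ball of radius $M^k$. Exceptional events of probability $O(p^{-2})$ then contribute $O(1/n)$ to the risk.

**Proof of Theorem 2(a):** For any $k$, Lemma 1 gives $\|\hat\Gamma^ke_1-\Omega e_1\|_2^2\le Cd^2\lambda^2$.

For $k=2$, use $\hat\Gamma^2-\Gamma^2=(\hat\Gamma-\Gamma)\hat\Gamma+\Gamma(\hat\Gamma-\Gamma)$. Matrices in $\mathcal G(d)$ have absolute row sums at most $M\sqrt d$, so
$$\|\hat\Gamma^2e_1-\Omega e_1\|_1\le r:=Cd^{3/2}\lambda,\qquad r\le C.$$
Compute $S$ from $\lfloor n/4\rfloor$ new observations. Let $\hat w$ minimize $\|Sw-e_1\|_\infty$ subject to $\|w-\hat\Gamma^2e_1\|_1\le r$.

The error $x=\hat w-\Omega e_1$ has $\|x\|_1\le2r$. By (A.3), outside an event of probability $p^{-2}$, both $\|Sx\|_\infty\le2\|(S-\Sigma)\Omega e_1\|_\infty$ and $\|S-\Sigma\|_\infty$ are at most $C\lambda$. Hence
$$c\|x\|_2^2\le x^TSx+\|S-\Sigma\|_\infty\|x\|_1^2\le C\lambda(r+r^2)\le Cd^{3/2}\lambda^2.$$

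For entries, we use the de-biasing formula of Janková and van de Geer (2015). Let $\hat w_i,\hat w_j$ be the estimates of $\Omega e_i,\Omega e_j$, and compute $S$ from the remaining observations. Put $\hat\omega=e_j^T\hat w_i+e_i^T\hat w_j-\hat w_i^TS\hat w_j$. Then
$$\omega_{ij}-\hat\omega=(\hat w_i-\Omega e_i)^T\Sigma(\hat w_j-\Omega e_j)+\hat w_i^T(S-\Sigma)\hat w_j.$$
The two terms have mean absolute values at most $Cd^\alpha\lambda^2$ and $C/\sqrt n$. ∎

**Proof of Theorem 1(b):** By Theorem 2(a), only $k\in\{2,3\}$ remains. Condition on the event of Lemma 1 and put $\Delta=\Gamma-\hat\Gamma$. Then
$$\Omega e_1=\hat\Gamma^ke_1+\sum_{j=0}^{k-1}\hat\Gamma^{k-1-j}\Delta\hat\Gamma^je_1+O(d^2\lambda^2),$$
and the squared remainder is $O(1/n)$. It is therefore enough to estimate $\Delta y$ for a known $y$ with $\|y\|_2\le1$ and at most $N=d^{k-1}$ non-zero entries.

Compute $S$ from $m=\lfloor n/2\rfloor$ new observations and let $\mathcal T=\mathcal T_{\hat\Gamma}$. Taylor expansion gives
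$$Y:=\sqrt m\,\mathcal T[S-f(\hat\Gamma)]=\sqrt m\,\Delta+\xi+Q,\qquad\xi=\sqrt m\,\mathcal T[S-\Sigma],$$
where $\|Q\|\le C\sqrt n\,d^2\lambda^2\le CL^{-1/2}$. With probability at least $1-p^{-2}$, we have $\|\xi+Q\|_\infty\le\bar\mu:=\lceil C\sqrt L\rceil$.

Let $\operatorname{st}_\mu(x)=\operatorname{sign}(x)(|x|-\mu)_+$. The entries of $\xi$ are dependent, so we need the following lemma.

**Lemma 2.** *Suppose also that $\|y\|_\infty\le L^{-3/2}$. For each row $l$ and each $0\le\mu\le\bar\mu$, with probability at least $1-p^{-5}$ the sum $Z=\sum_wy_w\operatorname{st}_\mu(\xi_{lw})$ satisfies*
$$|Z|\le C(\sqrt L\,e^{-c\mu^2}+L^{-1/2}).$$

**Proof of Lemma 2:** Write the data matrix as $\mathbf G\Sigma^{1/2}$ with $\mathbf G$ standard Gaussian, and put $\|X\|_{(r)}=(E|X|^r)^{1/r}$. For locally Lipschitz $X=X(\mathbf G)$ and $r\ge2$, Pisier (1986) gives
$$\|X-EX\|_{(r)}\le C\sqrt r\,\big\|\,\|\nabla X\|_F\big\|_{(r)}. \tag{A.5}$$

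Let $\kappa$ be the operator norm of the Jacobian of $\mathbf G\mapsto(\xi_{lw})_{w\in\operatorname{supp}y}$. For a unit vector $x$, the gradient of $\sum_wx_w\xi_{lw}$ is $m^{-1/2}\mathbf GT_x$, with $\|T_x\|_F\le C$. Its norm has mean at most $C$ and is $C/\sqrt m$-Lipschitz in $\mathbf G$. Since $N,2L\le m$, Gaussian concentration on a $1/2$-net of size $5^N$ gives $\|\kappa\|_{(2L)}\le C$.

Define $U=\big(\sum_wy_w^2(|\xi_{lw}|-\mu+1)_+^2\big)^{1/2}$. Then
$$\|\nabla Z\|_F\le\kappa U,\qquad\|\nabla U\|_F\le\kappa\|y\|_\infty,$$
and $EU\le Ce^{-c\mu^2}$ by (A.3). Apply (A.5) first to $U$ and then to $Z$, using Cauchy–Schwarz:
$$\|Z-EZ\|_{(L)}\le C\sqrt L\,\big(e^{-c\mu^2}+\sqrt L\|y\|_\infty\big).$$

It remains to bound the mean. For centered i.i.d. $X_i$ of variance $\sigma^2$, the Wasserstein-1 distance from $m^{-1/2}\sum X_i$ to $N(0,\sigma^2)$ is at most $E|X_1|^3/(\sigma^2\sqrt m)$ (Goldstein 2010). Centered Gaussian quadratic forms satisfy $E|X_1|^3\le C\sigma^3$. As $\operatorname{st}_\mu$ is odd and 1-Lipschitz, we obtain $|EZ|\le C\sqrt{N/m}\le CL^{-1/2}$. Markov's inequality proves the lemma. ∎

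We return to the theorem, assuming first that $\|y\|_\infty\le L^{-3/2}$. Put
$$\sigma_l=\sum_w|y_w|\mathbf 1\{\Delta_{lw}\ne0\},\qquad t_{l\mu}=\sum_wy_w\operatorname{st}_\mu(Y_{lw}).$$
We have $|\operatorname{st}_\mu(a+b)-a-\operatorname{st}_\mu(b)|\le2\mu\mathbf 1\{a\ne0\}$ and $\sum_w|y_wQ_{lw}|\le\|Q\|$. Thus, with probability $1-O(p^{-2})$, for all $l$ and $\mu=0,1,\dots,\bar\mu$,
$$|t_{l\mu}-\sqrt m(\Delta y)_l|\le2\mu\sigma_l+\delta_\mu, \tag{A.6}$$
where $\delta_{\bar\mu}=0$ and otherwise $\delta_\mu=C(\sqrt Le^{-c\mu^2}+L^{-1/2})$.

We adapt to $\sigma_l$ by intersecting intervals, in the manner of Lepskii (1991). Find the least $\sigma\ge0$ for which all the intervals $t_{l\mu}\pm(2\mu\sigma+\delta_\mu)$ have a common point. Estimate $\sqrt m(\Delta y)_l$ by such a point. By (A.6), this $\sigma$ is at most $\sigma_l$, so the absolute error satisfies $\varepsilon_l\le2\min_\mu(2\mu\sigma_l+\delta_\mu)$.

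Evaluate this bound at $\mu=0$ if $\sigma_l\ge\sqrt L$, and at $\mu=\bar\mu$ if $\sigma_l\le1/L$. In between, take $\mu=\big\lceil(c^{-1}\log(\sqrt L/\sigma_l))^{1/2}\big\rceil$, which gives $\varepsilon_l^2\le C\sigma_l^2\log(e\sqrt L/\sigma_l)+C\sigma_l$. In all three cases,
$$\varepsilon_l^2\le C\min\{\sqrt L\,\sigma_l,\ \sigma_l^2\log L+\sigma_l\}.$$
The support of $\Delta$ has at most $2d$ positions in each row and column. Hence $\sum_l\sigma_l\le2d\|y\|_1\le2d\sqrt N$ and $\sum_l\sigma_l^2\le4d^2$. Using the first term of the minimum for $k=2$ and the second for $k=3$, we get $\sum_l\varepsilon_l^2\le C\psi_k$.

For general $y$, split off the part $y'$ formed by entries of modulus greater than $L^{-3/2}$. It satisfies $\|y'\|_1\le L^{3/2}$. For this part use $t_{l\bar\mu}$, for which (A.6) holds without Lemma 2. Its total squared error is at most $CLd\|y'\|_1^2\le CdL^4\le C\psi_k$, since $L\le\nu\log d$. ∎

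## Appendix B. Lower bounds

Write $P_\Sigma=N(0,\Sigma)^{\otimes n}$. For spectra in a fixed compact subinterval of $(0,\infty)$,
$$\mathrm{KL}(P_{\Sigma_1}\|P_{\Sigma_2})\le Cn\|\Sigma_1-\Sigma_2\|_F^2. \tag{B.1}$$
If $D_i=\Sigma_*^{-1/2}\Sigma_i\Sigma_*^{-1/2}-I$ has spectral norm at most $1/2$, Gaussian integration (as in Cai and Zhou 2012) and the series for the logarithm give
$$\int\frac{dP_{\Sigma_1}dP_{\Sigma_2}}{dP_{\Sigma_*}}=\det(I-D_1D_2)^{-n/2}\le\exp\Big(\frac n2\langle D_1,D_2\rangle+Cn\|D_1D_2\|_F^2\Big). \tag{B.2}$$

### B.1. A tree with hidden neighbours

Take a tree of depth $\ell\le3$ rooted at coordinate 1, in which each vertex at level $j-1$ has $a_j\le d/8$ children. Let $V$ be its vertex set, $W$ its set of leaves, and $N=|W|$. Let $u_j$ be the indicator of level $j$, scaled to unit length. Put $u=u_\ell$ and $\mathcal U=\operatorname{span}(u_0,\dots,u_\ell)$.

Let $A$ be the $p\times p$ adjacency matrix with weight $a_j^{-1/2}$ on edges between levels $j-1$ and $j$. The parent-to-child part of $A$ is a partial isometry, so $\|A\|\le2$. Also $Au_j=u_{j-1}+u_{j+1}$, where $u_{-1}=u_{\ell+1}=0$.

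Put $\Gamma_0=I+\tau A$ and $q(x)=(x^k-1)/(x-1)$. On $W$, the vector $q(\Gamma_0)e_1$ equals $\beta u$, where
$$\beta=\binom k{\ell+1}\tau^\ell+O(\tau^{\ell+1})$$
does not depend on the $a_j$. We will always choose $\ell$ with $\binom k{\ell+1}\ne0$. Fix $\tau>0$ so small that $\beta\neq0$ and $[1-2\tau,1+2\tau]\subset(1/M,M)$.

Next choose $\epsilon>0$ and $d^{1/3}\le s\le\min(N,d/8)$. Set
$$h=\lfloor Nd/(8s)\rfloor,\qquad\theta=\epsilon^2sd,\qquad\mu^2=n\epsilon^2.$$
Reserve $h$ disjoint blocks of $J$ coordinates outside $V$. Independently for each $i\le h$, draw a uniform location $l_i$ in block $i$ and a vector $b_i$ supported on $W$. The entries of $b_i/\epsilon$ on $W$ are independent Bernoulli$(s/N)$ variables. Define
$$B=\sum_i(b_ie_{l_i}^T+e_{l_i}b_i^T),\qquad\Gamma=\Gamma_0+B,\qquad K=\sum_ib_ib_i^T,\qquad\bar K=EK.$$

Our prior is this law conditioned on two requirements: every $b_i$ has between $s/2$ and $2s$ non-zero entries, and every leaf lies in at most $d/4$ supports. By Chernoff's bound, they hold with probability at least $1/2$ for large $d$. The matrix $\bar K$ remains the unconditional mean.

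Under the prior, $\|B\|^2\le\theta$, so $\Gamma\in\mathcal G(d)$ for small $\theta$. Also $\|\bar K\|\le\theta$. Define
$$\mathcal M[H]=\frac1{2\pi i}\oint\frac{f(z)}{z-1}R_{\Gamma_0}HR_{\Gamma_0}\,dz,\qquad\Sigma_*=f(\Gamma_0)+\mathcal M[\bar K].$$
Let $\tilde\Sigma$ be $\Sigma=f(\Gamma)$ with its $V\times V$ block replaced by that of $\Sigma_*$. Let $\tilde P_l$ be the prior mixture of $P_{\tilde\Sigma}$ given the locations $l=(l_i)$.

**Lemma 3.** *Suppose $d$ is large, $\theta$ is small and $\mu^2s\theta\le1$. Then, with constants depending only on $k,M$:*

*(i) $nE\|\Sigma-\tilde\Sigma\|_F^2\le Ch\mu^2s(s\epsilon^2+\theta^3)$.*

*(ii) With $\log\Lambda=C_1(1+s^2e^{C_1\mu^2}/N)$ for some $C_1\geq1$,*
$$\int d\tilde P_l\,d\tilde P_{l'}/dP_{\Sigma_*}\le\Lambda^{\#\{i:\,l_i=l_i'\}}.$$

*(iii) The vector $v=\beta\sum_i(u^Tb_i)e_{l_i}$ satisfies $v_{l_i}^2\ge c\theta/h$ for every $i$, and $\|(\Omega e_1)_{V^c}-v\|_2\le C\theta^{3/2}$.*

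**Proof of Lemma 3:** The matrix $\Gamma_0$ is block diagonal with respect to $(V,V^c)$, and $B$ exchanges the two blocks. Hence the odd Taylor terms of $\phi(\Gamma)$ vanish on $V\times V$. In spectral norm,
$$\phi(\Gamma)_{VV}=\phi(\Gamma_0)_{VV}+O(\theta),\qquad\phi(\Gamma)_{V^cV}=O(\sqrt\theta). \tag{B.3}$$

For $\phi=f$, the second-order term on $V\times V$ is $\mathcal M[K]$. The fourth-order remainder has squared Frobenius norm at most $C\|B\|^6\|B\|_F^2\le C\theta^3hs\epsilon^2$. Before conditioning, $E\|K-\bar K\|_F^2\le hE\|b_1\|_2^4\le2hs^2\epsilon^4$, and conditioning costs at most a factor 2. This proves (i).

Since $\Omega-I=(\Gamma-I)q(\Gamma)$, we have $(\Omega e_1)_{V^c}=B_{V^cV}(q(\Gamma)e_1)_V$. Now (B.3) and $u^Tb_i\ge\epsilon s/(2\sqrt N)$ give (iii).

For (ii), fix two configurations $(b,l)$ and $(b',l')$, and let $O=\{i:l_i=l_i'\}$. Under $P_{\Sigma_*}$, the coordinates outside $V$ are independent of each other and of those in $V$. Each likelihood ratio involves only $V$ and its own locations. Integrating out the unshared locations thus reduces the integral to the marginals on $V\cup\{l_i:i\in O\}$. If $O$ is empty, it equals 1.

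Otherwise, let $D,D'$ be the matrices of (B.2) for these marginals. Their $V\times V$ blocks vanish, and their spectral norms are $O(\sqrt\theta)$. With $r(x)=(f(x)-1)/(x-1)$, we have $(\Sigma-I)e_{l_i}=r(\Gamma)b_i$. By (B.3), column $l_i$ of $D$ equals
$$\Gamma_0^{k/2}r(\Gamma_0)b_i+O(\theta\|b_i\|_2)$$
on $V$, and has norm $O(\sqrt\theta\|b_i\|_2)$ outside $V$. In particular, $\|DD'\|_F^2\le C|O|\theta s\epsilon^2$. Since $n\theta s\epsilon^2\le1$, (B.2) bounds the integral by
$$\prod_{i\in O}\exp(nb_i^TTb_i'+C),\qquad T=\Gamma_0^kr(\Gamma_0)^2.$$

Let $\Pi_j$ be the projection that averages over leaves with a common ancestor at level $j$, and let $\Pi_{-1}=0$. By symmetry, an entry of $T_{WW}$ depends only on the level of the last common ancestor of the two leaves. Therefore $T_{WW}=\sum_{j=0}^\ell t_j(\Pi_j-\Pi_{j-1})$ with $|t_j|\le\|T\|$, which gives $\|T_{WW}\|_{\rm row}\le C$.

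Consequently, if $b_i'$ has at most $2s$ non-zero entries, $y=T_{WW}b_i'$ satisfies $\|y\|_\infty\le C\epsilon$ and $\|y\|_1\le C\epsilon s$. For an unconditioned $b_i$,
$$Ee^{nb_i^Ty}\le\exp\Big(\frac sN\sum_{w\in W}(e^{n\epsilon|y_w|}-1)\Big)\le\exp\Big(C\frac{s^2}N\mu^2e^{C\mu^2}\Big).$$
Multiply over $i\in O$. The two conditionings cost at most a factor 4, which proves (ii). ∎

### B.2. Columns

**Proof of Theorem 1(a):** Take all $a_j=\lfloor d/8\rfloor$, let $J=\lfloor p^{1/5}\rfloor$, and choose the other parameters as follows.

| Root | $\ell$ | $s$ | $\mu^2$ |
|---|---|---|---|
| $k=2$ | 1 | $c\sqrt{NL}$ | $1$ |
| $k=3$ | 2 | $d/8$ | $(\log L)/(2C_1)$ |
| other $k>1$ | 3 | $d/8$ | $(\log d)/(2C_1)$ |

For small $c$ and large $d$, each choice gives $\theta\asymp\psi_k/n$ and $\log\Lambda\le L/20$. Moreover, $\theta\le1/d$ and $\mu^2s\theta\le d^3L^2/n\le1$. The blocks fit because $h,|V|\le d^3\le p^{3/4}$.

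Given an estimator $\hat w$, guess $l_i$ to be a coordinate of block $i$ at which $|\hat w|$ is largest. Let $\mathcal S$ be the event that at least $h/2$ guesses are correct. Consider three joint laws of the locations and the data: the true law $\mathbb P$, the law $\tilde{\mathbb P}$ with data from $\tilde P_l$, and the law $\mathbb P_*$ with independent data from $P_{\Sigma_*}$.

A union bound gives $\mathbb P_*(\mathcal S)\le2^hJ^{-h/2}$. By Cauchy–Schwarz and Lemma 3(ii),
$$\tilde{\mathbb P}(\mathcal S)\le(2\Lambda/\sqrt J)^{h/2}\le e^{-h}.$$
Convexity, (B.1) and Lemma 3(i) give $\mathrm{KL}(\mathbb P\|\tilde{\mathbb P})\le Ch(1/d+\theta^2)$. By data processing,
$$\mathbb P(\mathcal S)\le\frac{\mathrm{KL}(\mathbb P\|\tilde{\mathbb P})+\log2}{h}\le\frac12.$$

A wrong guess in block $i$ contributes at least $(v_{l_i}-\hat w_{l_i})^2+\hat w_{l_i}^2\ge v_{l_i}^2/2$ to $\|\hat w_{V^c}-v\|_2^2$. Thus, by Lemma 3(iii), with probability at least $1/2$,
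$$\|\hat w-\Omega e_1\|_2\ge c\sqrt\theta-C\theta^{3/2}\ge\tfrac c2\sqrt\theta.\qquad∎$$

### B.3. Entries

The hidden neighbours change the covariance matrix on $V$. To hide their effect on $\omega_{11}$, we must reproduce this change without them, while keeping the root sparse.

**Proof of Theorem 2(b):** Fix $t\ge1$ and a small $\gamma\in(0,1/8)$, to be chosen in terms of $t$. Below, $c$ and $C$ do not depend on $t$ or $\gamma$, whereas the symbols $O$, $o$ and $\asymp$ may.

Put $a=\lfloor d/8\rfloor$ and $g=\lfloor\gamma d\rfloor$. For $k=2$, take $\ell=1$ and $a_1=a$. Otherwise take $\ell=2$ and $(a_1,a_2)=(a,g)$. In both cases let $s=\sqrt N$, so that $h\asymp d^\alpha$.

The classes $\mathcal G(d)$ are nested, so we may decrease $d$ to the least value for which $h\ge t\sqrt n$. Then $h\asymp\sqrt n$ and $d=O(n^{1/3})$. Set
$$\vartheta=t/\sqrt n,\qquad\epsilon^2=\vartheta/h,\qquad J=\lfloor p/(2h)\rfloor,\qquad\omega_*=(\Sigma_*^{-1})_{11}.$$
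We have $8\vartheta\le\theta\le16\vartheta$, $\mu\le1$, $s\theta\to0$ and $J/h\to\infty$. Lemma 3 applies with $\Lambda\le C$.

*First prior.* Use the prior of Section B.1. By Lemma 3(ii), the $\chi^2$ divergence of the average of the $\tilde P_l$ from $P_{\Sigma_*}$ is at most $(1+\Lambda/J)^h-1=o(1)$. By Lemma 3(i),
$$nE\|\Sigma-\tilde\Sigma\|_F^2\le Ct^2\sqrt N/d+o(1)\le Ct^2\sqrt\gamma+o(1). \tag{B.4}$$
By (B.1) and Pinsker's inequality, the law of the data is therefore within $Ct\gamma^{1/4}+o(1)$ of $P_{\Sigma_*}$ in total variation.

The Schur complement formula and Lemma 3(iii) give
$$\omega_{11}=[(\Sigma_{VV})^{-1}]_{11}+\Omega_{1V^c}(\Omega_{V^cV^c})^{-1}\Omega_{V^c1}\ge\omega_*-C\|\Sigma-\tilde\Sigma\|_F+c\vartheta.$$
By (B.4) and Markov's inequality, $\omega_{11}\ge\omega_*+c_2\vartheta$ with probability at least $1-C\sqrt\gamma-o(1)$, where $c_2>0$ depends only on $k,M$.

*Second prior.* Here $\bar K=\vartheta(uu^T+\rho I_W)$, with $\rho=N^{-1/2}(1-N^{-1/2})$. Let $\Pi=I_W-\Pi_{\ell-1}$. Its range consists of the leaf vectors that sum to zero on each group of siblings. This range is orthogonal to $\mathcal U$, and $\Gamma_0\Pi=\Pi$. Since $\mathcal U$ is also invariant under $\Gamma_0$,
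$$H:=\vartheta\,\mathcal T_{\Gamma_0}\mathcal M[uu^T+\rho\Pi]=\vartheta\Big(\sum_{i,j=0}^\ell c_{ij}u_iu_j^T+c_*\rho\Pi\Big)$$
with bounded coefficients $c_{ij}=c_{ji}$ and $c_*$. Put $\Sigma_\circ=f(\Gamma_0)+f_{\Gamma_0}[H]$. We have $\|H\|_F\le C\vartheta$ and
$$\|\Sigma_\circ-\Sigma_*\|_F\le C\vartheta\rho\|\Pi_{\ell-1}\|_F\le C\vartheta a_\ell^{-1/2}=o(n^{-1/2}). \tag{B.5}$$

The second prior is the law of $\Gamma_0+H+G$, where $G$ restores sparsity. For $k=2$, we have $|V|\le d$ and take $G=0$. For $k\ne2$, the leaves form $a$ groups of size $g$, and we make the following independent random choices.

- Choose one uniform leaf from each group. Define $\zeta$ so that $u+\zeta$ equals $g/\sqrt N$ at the chosen leaves and zero elsewhere.
- For each unordered pair of distinct groups, replace the corresponding block of $uu^T$ by $1/a$ times a uniform cyclic shift matrix, and the opposite block by its transpose. Call the result $uu^T+\Xi$.

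Then $\Pi\zeta=\zeta$, $\Pi\Xi\Pi=\Xi$, and $\|\zeta\|_2^2,\|\Xi\|_F^2\le g$. With $x=c_{02}u_0+c_{12}u_1$, put
$$G=\vartheta(x\zeta^T+\zeta x^T+c_{22}\Xi).$$
Each row of $\Gamma_0+H+G$ has at most $2a+g+1\le d$ non-zero entries.

For every $k$, we have $\|H+G\|_F^2=O(d/n)=o(n^{-1/2})$. Thus the second prior is supported on $\mathcal G(d)$, and uniformly on its support,
$$\|f(\Gamma_0+H+G)-\Sigma_\circ-f_{\Gamma_0}[G]\|_F=o(n^{-1/2}). \tag{B.6}$$

We next show, for $k\neq2$, that $G$ is hard to detect. Both $\Gamma_0$ and $\Sigma_\circ$ preserve $\mathcal U$ and act as scalars on the range of $\Pi$. Hence
$$D:=\Sigma_\circ^{-1/2}f_{\Gamma_0}[G]\Sigma_\circ^{-1/2}=\vartheta(\tilde x\zeta^T+\zeta\tilde x^T+\tilde c\,\Xi),$$
where $\tilde x\in\mathcal U$ and $\tilde c$ are deterministic and bounded by $C$. For an independent copy $D'$, we have $n\|DD'\|_F^2=O(d^2/n)=o(1)$ and
$$\frac n2\langle D,D'\rangle=t^2\|\tilde x\|_2^2\,\frac ga\sum_{j=1}^a\Big(I_j-\frac1g\Big)+t^2\tilde c^2\frac g{a^2}\sum_{j<j'}\Big(I_{jj'}-\frac1g\Big).$$
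The indicators record agreement of the chosen leaves and shifts. They are independent Bernoulli$(1/g)$ variables, so $Ee^{y(I-1/g)}\le e^{y^2/g}$ for $0\le y\le1$. When $t^2\gamma$ is small, the expectation of the right side of (B.2) is therefore at most $\exp(Ct^4\gamma+o(1))$.

Combining this with (B.1), (B.5) and (B.6), the law of the data under the second prior is within $Ct^2\sqrt\gamma+o(1)$ of $P_{\Sigma_*}$ in total variation. For $k=2$, the same holds with $D=0$.

Finally, $\Sigma_\circ^{-1/2}e_1\in\mathcal U$, and the quadratic form of $D$ vanishes on $\mathcal U$. The first-order effect of $D$ on $\omega_{11}$ is thus zero. By (B.5), (B.6) and $\|D\|^2=o(n^{-1/2})$, we have $\omega_{11}=\omega_*+o(n^{-1/2})$ uniformly under the second prior.

*Conclusion.* Choose $\gamma$ so small that, for large $n$, the two data laws are within $1/4$ in total variation, and the exceptional probability under the first prior is at most $1/4$. The test that compares $\hat\omega$ with $\omega_*+c_2\vartheta/2$ has error probabilities summing to at least $3/4$. Under one of the priors, therefore, $|\hat\omega-\omega_{11}|\ge c_2\vartheta/3$ with probability at least $1/4$. This gives $\liminf\sqrt n\,\mathcal R_{11}\ge c_2t/12$, and $t$ is arbitrary.

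For an off-diagonal entry, start from the problem with parameters $(p-1,d-1)$. Append an independent $N(0,1)$ coordinate and rotate by $\pi/4$ in the plane of coordinates 1 and $p$. The new root lies in $\mathcal G(d)$, and the $(1,p)$ entry of the new precision matrix is $\pm(\omega_{11}-1)/2$. Permuting coordinates gives the claim for all $i,j$. ∎
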